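# Cascaded Reweighting Mechanism – a Private Federated Learning Scheme with Optimal Nonconvex Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a nonconvex model can be trained by federated learning when the server is trusted and all of its broadcasts must be differentially private. With $K$ clients, $m$ parameters and privacy budget $\epsilon$, our scheme finds a point at which the *population* objective has stationarity error
$$\tilde O\Big(\frac1{\sqrt K}+\Big(\frac{\sqrt m}{K\epsilon}\Big)^{2/3}\Big).$$
This holds for smooth losses and, in the sense of Goldstein, for losses that are only Lipschitz. For smooth losses in high dimension, the best previous exponents were $1/3$ and $1/2$ in place of $1/2$ and $2/3$, even for centralized algorithms. We prove a lower bound that matches up to logarithmic factors. It covers all protocols in which clients access their losses through polynomially many value and gradient queries, including protocols with local steps. The main tool is the Cascaded Reweighting Mechanism (CRM). It answers adaptive vector queries with the noise level of the Gaussian mechanism, while keeping the average bias caused by data reuse at $O(\log K/\sqrt K)$ in every dimension.

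## I. Introduction and Motivation

In federated learning (FL) [1], a server trains a model from updates computed by clients who keep their data. The updates are expensive to send, and the broadcast models can reveal the data behind them. Quantizers whose error follows a prescribed law [2], [3] treat both issues together, since the error can serve as the noise of a differential privacy (DP) mechanism [4]. The scheme CEPAM [5] applies this idea with a trusted server. Shiu and Ling [6] analyze its convergence for smooth, strongly convex objectives. They leave open the nonconvex case, which includes the networks in their experiments. The underlying question is how many clients a private scheme needs in order to train a nonconvex model that generalizes.

A related line of work studies this question for a central curator. For smooth losses, the *empirical* gradient can be reduced to about $(\sqrt m/(K\epsilon))^{2/3}$ [7], [8]. For the *population* gradient, Arora et al. [7] obtain $K^{-1/3}+(\sqrt m/(K\epsilon))^{1/2}$. Improvements are known in low dimension [9], but recent work still reports this as the best general rate [10]. For nonsmooth losses, the first guarantee is due to Zhang, Tran and Cutkosky [11], and it was improved by Kornowski, Liu and Talwar [12]. Menart and Nikolov [13] bound from below the number of gradients needed with private oracles in the convex case.

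The gap between the empirical and population rates comes from overfitting. The best empirical methods consult every client in many rounds. Transferring their guarantees by uniform convergence costs $\sqrt{m/K}$, which is vacuous for large models. Transferring them through the generalization property of DP [14], [15] costs a term of order $\epsilon$. Consulting each client only once avoids both costs, but leads to the exponent $1/2$.

We show that this overfitting can be corrected during training at almost no cost. CRM divides the clients into logarithmically many cohorts with geometrically spaced privacy levels. The most private cohort is very noisy but does not overfit. Every other cohort reweights its members so that its answers agree with those of the preceding cohort. The last cohort then has both small noise and small bias (Theorem 3). This gives the convergence rate in Theorem 4, and Theorem 5 gives the converse. Table I compares the results.

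**Table I.** Clients sufficient for population error $\alpha$. Logarithms and Lipschitz, smoothness and initial-gap constants are omitted. The Goldstein radius is $r$.

| Losses | Reference | Number of clients |
|---|---|---|
| Smooth | [7] | $1/\alpha^3+\sqrt m/(\epsilon\alpha^2)$ |
| Smooth | **Theorem 4** | $1/\alpha^2+\sqrt m/(\epsilon\alpha^{3/2})$ |
| Lipschitz | [11] | $m/(r\alpha^3)+m^{3/2}/(\epsilon r\alpha^2)$ |
| Lipschitz | [12], one pass | $\sqrt m/(r\alpha^3)+m/(\epsilon r\alpha^2)$ |
| Lipschitz | [12], many passes | $m/\alpha^2+m^{3/4}/(\epsilon r^{1/2}\alpha^{3/2})$ |
| Lipschitz | **Theorem 4** | $1/\alpha^2+\sqrt m/(\epsilon r^{1/2}\alpha^{3/2})$ |

Several ingredients are borrowed. Reweighting data to fit noisy answers is the idea of private multiplicative weights [16], and checking one sample against a better protected one is the idea of the reusable holdout [17]. Our model updates are recursive momentum [18], in the normalized form used in [8], and the online-to-nonconvex conversion [19]. The converse uses fingerprinting [20], [21], and it splits a hard function between machines as in [22]. To our knowledge, the cascade, its analysis and the hard instance are new.

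Section II describes the model, and Section III presents CRM. Section IV analyzes its performance, Section V states the converse, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

### Notations

Norms are Euclidean. For a distribution $P$ and a function $q$, write $Pq:=\mathbb E_{\xi\sim P}[q(\xi)]$. If $q$ is itself random, $Pq$ averages over an independent $\xi$ only. Let $x_+:=\max\{x,0\}$. The Huber function $\psi$ equals $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise, so $\psi'$ clips its argument to $[-1,1]$.

### A. Federated Learning

Client $k\in\{1,\dots,K\}$ holds a local dataset $\xi_k$, which defines a loss $\ell(\cdot;\xi_k):\mathbb R^m\to\mathbb R$. The function $\ell$ is jointly measurable. Training starts from a given point $w_0$.

**AS1:** The $\xi_k$ are i.i.d. from an unknown population $P$. The objective is $F(w):=\mathbb E_{\xi\sim P}[\ell(w;\xi)]$.

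**AS2:** Every $\ell(\cdot;\xi)$ is $G$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.

**AS3** (smooth case only): Every $\ell(\cdot;\xi)$ has an $L$-Lipschitz gradient.

In the *smooth case*, define
$$\mathrm{err}(w):=\|\nabla F(w)\|,\qquad D:=\Delta L/G^2 .$$
In the *nonsmooth case*, fix $r>0$. With $\partial F$ denoting the Clarke subdifferential, define Goldstein's measure
$$\mathrm{err}(w):=\min\Big\{\|g\|:\ g\in\mathrm{conv}\bigcup_{\|x-w\|\le r}\partial F(x)\Big\},\qquad D:=\frac{\Delta}{Gr}.$$
We assume $D\ge1$, which can be arranged by increasing $\Delta$. If each client holds a single record, this is the usual problem of private stochastic optimization with $K$ samples.

### B. Quantization with Prescribed Error

Using randomness shared with the server, a client can encode a vector $x$ so that the server decodes exactly $x+Z$, where $Z$ is Gaussian and independent of $x$. The layered rejection-sampled universal quantizer (LRSUQ) [3] used by CEPAM is one such code.

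To count bits we use the Poisson functional representation [23, proof of Theorem 1]. Given a shared reference law $\nu$, it conveys an exact sample from any $\mu\ll\nu$ through a positive integer $I$ with
$$\mathbb E[\log_2 I]\le D_{\rm KL}(\mu\|\nu)+2, \tag{1}$$
where the divergence is in bits.

### C. Differential Privacy

Two inputs are adjacent if they differ in the dataset of one client. Let $\mu,\mu'$ be the output laws of a mechanism on adjacent inputs. The mechanism is $(\epsilon,\delta)$-DP if $\mu(S)\le e^\epsilon\mu'(S)+\delta$ for all such pairs and all events $S$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if the Rényi divergences satisfy $D_\lambda(\mu\|\mu')\le\lambda\rho$ for all such pairs and all $\lambda>1$.

We use three facts from [24]:

- Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
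- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

### D. Problem Setting

**Threat model:** As in [5], [6], the server is trusted and the clients are honest but curious. We require that the *transcript*, consisting of the public coins and all broadcasts including the final model $\hat w$, be differentially private. The goal is to minimize $\mathbb E[\mathrm{err}(\hat w)]$.

## III. CRM for FL

CRM runs for $T$ rounds. In round $t$, the earlier transcript and the public coins determine a *query* $q_t$, which maps a local dataset to the unit ball of $\mathbb R^m$. The round produces an estimate $y_t$ of $Pq_t$.

*1. Initialization:* Let $K\ge16$ and $\rho>0$. Put
$$J:=\lceil\log_2K\rceil,\qquad N:=\Big\lfloor \frac K{2J}\Big\rfloor\ge\frac K{4J},\qquad \bar\rho:=\min\Big\{\rho,\frac1{100J}\Big\}.$$
Split the clients, independently of their data, into cohorts $\mathcal K_0,\dots,\mathcal K_J$. Their sizes are $N_j=N$ for $j<J$ and $N_J=K-JN\ge K/2$. Set
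$$\rho_j:=4^{j-J}\bar\rho,\qquad \sigma_j^2:=\frac{8T}{N_j^2\rho_j},\qquad \eta_j:=\min\Big\{1,\frac{N\rho_j}T\Big\}. \tag{2}$$
Each client keeps a scalar score, initially $\phi_{j,1}(\xi_k)=0$.

*2. Estimation:* Each round follows Algorithm 1.

> **Algorithm 1: CRM, round $t$**
>
> 1. Client $k\in\mathcal K_j$ uploads $X_{k,t}:=\big(1+\psi'(\phi_{j,t}(\xi_k))\big)\,q_t(\xi_k)$.
> 2. For $j=0,\dots,J$, the server forms $a_{j,t}:=N_j^{-1}\sum_{k\in\mathcal K_j}X_{k,t}$. It broadcasts $y_{j,t}:=a_{j,t}+z_{j,t}$, with fresh noise $z_{j,t}\sim\mathcal N(0,\sigma_j^2I)$.
> 3. For $j\ge1$, the scores become
> $$\phi_{j,t+1}(\xi):=\phi_{j,t}(\xi)+\eta_j\langle y_{j-1,t}-y_{j,t},\,q_t(\xi)\rangle .$$
> The scores in cohort $0$ stay zero.
> 4. The answer is $y_t:=y_{J,t}$.

The *function* $\phi_{j,t}$ is determined by the transcript. Each client tracks only its value at that client's own data.

*3. Model update:* Put
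$$\bar\kappa:=\frac{\sqrt m}{K\sqrt{\bar\rho}},\qquad \Lambda:=\big\lceil(D/\bar\kappa)^{2/3}\big\rceil .$$

**Smooth case.** Let $T=\Lambda^2$, $\lambda=1/\Lambda$, $\gamma=\lambda G/L$, $w_1=w_0$ and $u_0=0$. In round $t$, set
$$q_t(\xi)=\frac{\nabla\ell(w_t;\xi)-(1-\lambda)\nabla\ell(w_{t-1};\xi)}{2\lambda G},$$
$$u_t=(1-\lambda)u_{t-1}+2\lambda G\,y_t,\qquad w_{t+1}=w_t-\gamma\frac{u_t}{\|u_t\|}.$$
Here $\|q_t\|\le(L\gamma+\lambda G)/(2\lambda G)=1$. The output $\hat w$ is uniform on $w_1,\dots,w_T$.

**Nonsmooth case.** Run $\Lambda$ blocks of $M=\Lambda^2$ rounds, so $T=\Lambda^3$. Let $\tau=r/(2M)$ and $\gamma=\tau/\sqrt{M(4+m\sigma_J^2)}$. At the first round of each block, reset the step $v_t$ to $0$. In round $t$, draw public coins $s_t$ uniform on $[0,1]$ and $U_t$ uniform on the unit ball. Set
$$x_t=w_{t-1}+s_tv_t+\tfrac r2U_t,\qquad q_t(\xi)=\nabla\ell(x_t;\xi)/G,$$
$$w_t=w_{t-1}+v_t,\qquad v_{t+1}=\Pi(v_t-\gamma y_t).$$
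Here $\Pi$ projects onto the ball of radius $\tau$, and $q_t(\xi):=0$ if the gradient does not exist. The output $\hat w$ is the starting point of a uniformly chosen block.

## IV. Performance Analysis

### A. Privacy

**Theorem 1.** *For any adaptively chosen queries, the transcript is $\rho_j$-zCDP with respect to each client of cohort $j$. In particular, it is $\rho$-zCDP.*

*Proof.* Fix the earlier transcript. Then $X_{k,t}$ depends only on $\xi_k$ and has norm at most $2$. Replacing a client of cohort $j$ therefore changes only $a_{j,t}$, and changes it by at most $4/N_j$. Composition over $T$ rounds gives the parameter $8T/(N_j^2\sigma_j^2)=\rho_j$. ∎

### B. Compression

As in CEPAM, the noise can be produced by quantization.

**Proposition 2.** *The transcript can be generated with exactly the same law from at most $K\bar\rho+5T$ expected uplink bits per client in total, for every $m$.*

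*Proof.* Let client $k\in\mathcal K_j$ convey a sample of $\mathcal N(X_{k,t},N_j\sigma_j^2I)$, using fresh randomness shared only with the server. The cohort average then has the law of $y_{j,t}$. With reference law $\mathcal N(0,N_j\sigma_j^2I)$, the divergence is at most $2/(N_j\sigma_j^2)\le K\bar\rho/(4T)$ nats. The Elias gamma code uses at most $2\log_2I+1$ bits, and (1) gives the claim. ∎

In this implementation, a client who subtracts its own quantization error sees a variance smaller by the factor $1-1/N_j$. The bit count does not restrict encoding time. LRSUQ on short blocks gives the same transcript with a fast encoder and more bits.

### C. Distortion Bounds

Define the bias of cohort $j$ relative to the population, and its mean square, by
$$b_{j,t}:=a_{j,t}-Pq_t,\qquad B_j:=\frac1T\sum_{t=1}^T\mathbb E\|b_{j,t}\|^2 .$$
The next theorem is the central estimate. Its proof is in Appendix A.

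**Theorem 3.** *Assume AS1. For any adaptively chosen queries, whose choice may also depend on $P$, the answers satisfy $y_t=Pq_t+b_{J,t}+z_{J,t}$ with*
$$B_J\le\frac{180J^2}{K}+\frac1T,\qquad \sigma_J^2\le\frac{32T}{K^2\bar\rho}.$$

The reason is as follows. A cohort that leaks $\rho_j$ can be made representative again by changing its weights by about $\sqrt{\rho_j}$. Step 3 learns these weights by online regression, from labels with noise level $\sigma_{j-1}\approx\sqrt{T/\rho_{j-1}}/N$. The squared bias thus grows by about $\sigma_{j-1}\sqrt{\rho_j/T}$. Since $\rho_j/\rho_{j-1}=4$, this is $O(1/N)$ per level.

Theorem 3 also applies to adaptive data analysis. Given $n$ adaptive scalar queries, take $\rho=1$, repeat each query $\lceil K/n\rceil$ times, and average the answers. The squared error, averaged over the queries, is then
$$O\Big(\frac{\log^2K}{K}+\frac{n\log K}{K^2}\Big).$$
The stability analysis in [15] gives $\tilde O(\sqrt n/K)$, although it controls the worst query and not only the average.

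### D. FL Convergence Analysis

The proof of the following theorem is in Appendix B.

**Theorem 4.** *Assume AS1–AS2, and also AS3 in the smooth case. In both cases, CRM satisfies*
$$\mathbb E[\mathrm{err}(\hat w)]\le G\Big(\frac{56J}{\sqrt K}+43\,D^{1/3}\bar\kappa^{2/3}\Big).$$
*In particular, let $\epsilon\le1$, $\delta\le1/K$ and $\rho=\epsilon^2/(9\ln(1/\delta))$. Then the transcript is $(\epsilon,\delta)$-DP, and*
$$\mathbb E[\mathrm{err}(\hat w)]=O\Bigg(\frac{G\log K}{\sqrt K}+GD^{1/3}\bigg(\frac{\sqrt{m\ln(1/\delta)}}{K\epsilon}\bigg)^{2/3}\Bigg).$$

The first term has no dependence on $m$, $L$, $r$ or $\Delta$.

## V. Converse

A *gradient protocol* has finitely many rounds of the following form.

1. The server broadcasts an arbitrary message.
2. Each client queries the value and gradient of its own loss at a sequence of points. Each point is determined by the broadcasts, which may contain random seeds, and by the client's earlier answers.
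3. Each client uploads an arbitrary, possibly randomized, function of what it has seen.

The server may use private coins and unlimited computation. Its last broadcast is $\hat w$. Client $k$ makes at most $Q_k$ queries in any execution, and we put $Q:=\sum_kQ_k\ge1$. The uploads need not be private or short. This class contains CRM, as well as schemes that take local gradient steps between broadcasts.

**Theorem 5.** *There are universal constants $c,C>0$ with the following property. Let $\epsilon\le1$, $\delta\le1/K$ and $\kappa:=\sqrt m/(K\epsilon)$. Suppose that*
$$\kappa\le D^{-2},\qquad m\ge C\,(D/\kappa)^{2/3}\ln(Q+1). \tag{3}$$
*Consider a gradient protocol whose transcript is $(\epsilon,\delta)$-DP, or $\epsilon^2$-zCDP. In both the smooth and the nonsmooth case, there is a population satisfying the assumptions for which*
$$\mathbb E[\mathrm{err}(\hat w)]\ge cG\Big(\frac1{\sqrt K}+D^{1/3}\kappa^{2/3}\Big).$$
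*The bound $cG/\sqrt K$ holds without (3) and without privacy.*

The proof is in Appendix C.

For constant $D$ and $\epsilon$, the first condition in (3) only excludes the range where $\kappa^{2/3}$ is at least a constant. If $Q$ is polynomial in $K$ and the second condition fails, then $\kappa^{2/3}=\tilde O(K^{-1/2})$. Theorems 4 and 5 then agree up to factors polylogarithmic in $K/\delta$, in every dimension for which a vanishing error is promised.

## VI. Conclusion and Discussion

We have characterized the accuracy of private nonconvex FL for gradient protocols, up to logarithmic factors. Generalization adds only the usual $K^{-1/2}$ term to the cost of privacy, and smoothness is not needed.

Two questions remain. First, Theorem 4 also improves the known rates for a central curator, but Theorem 5 does not apply to a curator who hides all intermediate models. The optimal exponent in that model is not settled here. Second, CRM uses every client in every round, and we have not tried to minimize the number of gradient evaluations.

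## Appendix A: Proof of Theorem 3

Let $Y$ denote the transcript. The bound on $\sigma_J^2$ follows from (2) and $N_J\ge K/2$. We bound $B_0$ directly and then compare consecutive cohorts.

**Lemma 6.** $B_0\le3/N$.

*Proof.* Replacing *all* of cohort $0$ changes $a_{0,t}$ by at most $2$, given the earlier transcript. The order-2 Rényi divergence between the two transcript laws is therefore at most $4T/\sigma_0^2=N^2\rho_0/2\le1/2$, because $\rho_0\le K^{-2}$.

Let $\mu$ be the joint law of the data of cohort $0$ and $Y$, and let $\nu$ be the product of its two marginals. Taking the replacement cohort to be an independent copy and applying data processing gives $\mathbb E_\nu[(d\mu/d\nu)^2]\le e^{1/2}$.

Under $\nu$ and given $Y$, the vector $b_{0,t}$ is an average of $N$ i.i.d. centered vectors of norm at most $2$ and second moment at most $1$. Hence
$$\mathbb E_\nu\|b_{0,t}\|^4\le\frac{4N+3N(N-1)}{N^4}\le\frac4{N^2}.$$
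By Cauchy–Schwarz, $\mathbb E_\mu\|b_{0,t}\|^2\le2e^{1/4}/N\le3/N$. ∎

Now fix $j\ge1$. Write $\eta=\eta_j$ and $\phi_t=\phi_{j,t}$, and let $S$ be the empirical distribution of cohort $j$. By (2),
$$s^2:=\sigma_{j-1}^2+\sigma_j^2\le\frac{40T}{N^2\rho_j}. \tag{4}$$
Define the potential
$$\Phi_t:=S[\phi_t+\psi(\phi_t)]-P\phi_t,\qquad \Phi_1=0 .$$
Privacy prevents its expectation from becoming very negative.

**Lemma 7.** $\mathbb E\Phi_{T+1}\ge-2\rho_j$.

*Proof.* Fix $k\in\mathcal K_j$. Let $\mu$ be the law of $(\xi_k,Y)$, and let $\nu$ be the product of its marginals. Then $\nu$ is also the law of $(\xi_k,Y')$, where $Y'$ is the transcript after replacing $\xi_k$ by an independent copy. Put $R:=d\nu/d\mu$. Theorem 1 and data processing give
$$\mathbb E R=1,\qquad \mathbb ER^\lambda\le e^{\lambda(\lambda-1)\rho_j}\quad(\lambda>1). \tag{5}$$

Let $\varphi:=\phi_{T+1}(\xi_k)$. Since the function $\phi_{T+1}$ is determined by $Y$, we have $\mathbb E[P\phi_{T+1}]=\mathbb E[R\varphi]$. Also, $xz-\psi(x)\le z^2/2$ whenever $|z|\le1$. Taking $z=\min\{R,2\}-1$ yields
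$$\mathbb E[P\phi_{T+1}-\varphi-\psi(\varphi)]\le\tfrac12\mathbb E(R-1)^2+\mathbb E[(R-2)_+|\varphi|]. \tag{6}$$
By (5) and $\rho_j\le1/400$, the first term is at most $(e^{2\rho_j}-1)/2\le\frac32\rho_j$.

For the second term, use $(R-2)_+^2\le2^{2-\lambda}R^\lambda$ with $\lambda=1/(3\rho_j)$. This gives
$$\big(\mathbb E(R-2)_+^2\big)^{1/2}\le2e^{-1/(17\rho_j)}.$$
Next,
$$\varphi=\eta\sum_t\langle a_{j-1,t}-a_{j,t},q_t(\xi_k)\rangle+\eta\sum_t\langle z_{j-1,t}-z_{j,t},q_t(\xi_k)\rangle .$$
The first sum has terms bounded by $4$. The second is a martingale whose increments have variance at most $s^2$. By (2) and (4),
$$(\mathbb E\varphi^2)^{1/2}\le4\eta T+\eta s\sqrt T\le4K\rho_j+7\sqrt{\rho_j}.$$
Put $x:=1/\rho_j\ge100J\ge400$, so that $K\le e^{x/100}$. By Cauchy–Schwarz, the second term of (6) is at most
$$2\rho_j\,e^{-x/17}\big(4e^{x/100}+7\sqrt x\big)\le\rho_j/2 .$$
Averaging (6) over $k\in\mathcal K_j$ proves the lemma. ∎

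We now show that the potential falls whenever cohort $j$ is more biased than cohort $j-1$. Write $b=b_{j,t}$, $b'=b_{j-1,t}$ and $v=y_{j-1,t}-y_{j,t}$. The derivative of $x+\psi(x)$ is the weight used in Step 1, and it is $1$-Lipschitz. Therefore
$$\Phi_{t+1}-\Phi_t\le\eta\langle v,b\rangle+\frac{\eta^2}2S\big[\langle v,q_t\rangle^2\big].$$

Condition on all the data, the public coins and the earlier rounds. Then $v\sim\mathcal N(b'-b,s^2I)$. Since $\|q_t\|\le1$ and $\eta\le1$, the conditional mean of the right side is at most
$$\eta\langle b'-b,b\rangle+\frac\eta2\|b'-b\|^2+\frac{\eta^2s^2}2=\frac\eta2\big(\|b'\|^2-\|b\|^2\big)+\frac{\eta^2s^2}2 .$$
The dimension does not appear, because the noise enters only through inner products with vectors of norm at most one.

Sum over $t$ and apply Lemma 7. Using (4) and $1/\eta\le1+T/(N\rho_j)$, we get
$$B_j-B_{j-1}\le\frac{4\rho_j}{\eta T}+\eta s^2\le\frac{44}N+\frac{4\rho_j}T .$$
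Summing over $j$ and using Lemma 6 gives
$$B_J\le\frac{44J+3}N+\frac{16\bar\rho}{3T}\le\frac{180J^2}K+\frac1T.\qquad∎$$

## Appendix B: Proof of Theorem 4

If $\bar\kappa>1$, the claim follows from $\mathrm{err}\le G$. Otherwise $(D/\bar\kappa)^{2/3}\le\Lambda\le2(D/\bar\kappa)^{2/3}$, and it suffices to show
$$\frac{\mathbb E[\mathrm{err}(\hat w)]}G\le\frac{56J}{\sqrt K}+\frac{9D}\Lambda+24\bar\kappa\sqrt\Lambda. \tag{7}$$
Drop the index $J$ from $b_{J,t}$, $z_{J,t}$ and $\sigma_J$. Since $T\ge\Lambda^2$, Theorem 3 gives
$$\beta:=\frac1T\sum_t\mathbb E\|b_t\|\le\frac{14J}{\sqrt K}+\frac1\Lambda,\qquad m\sigma^2\le32\bar\kappa^2T. \tag{8}$$

**Smooth case.** Let $e_t:=u_t-\nabla F(w_t)$. Then $\|e_0\|\le G$ and
$$e_t=(1-\lambda)e_{t-1}+2\lambda G(b_t+z_t).$$
Unroll this recursion. The $z_t$ are independent, so
$$\frac1T\sum_t\mathbb E\|e_t\|\le\frac G{\lambda T}+2G\beta+2G\sqrt{\lambda m\sigma^2}\le G\Big(\frac1\Lambda+2\beta+12\bar\kappa\sqrt\Lambda\Big).$$
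By smoothness and $\langle\nabla F(w_t),u_t/\|u_t\|\rangle\ge\|\nabla F(w_t)\|-2\|e_t\|$,
$$F(w_{t+1})\le F(w_t)-\gamma\|\nabla F(w_t)\|+2\gamma\|e_t\|+L\gamma^2/2 .$$
Sum over $t$ and divide by $\gamma T$. Since $\Delta/(\gamma T)=GD/\Lambda$ and $L\gamma=G/\Lambda$,
$$\frac{\mathbb E\|\nabla F(\hat w)\|}G\le\frac{D+5/2}\Lambda+4\beta+24\bar\kappa\sqrt\Lambda .$$
With (8), this implies (7).

**Nonsmooth case.** By Rademacher's theorem, Fubini's theorem and dominated convergence, $\nabla F(x)=P\nabla\ell(x;\cdot)$ for almost every $x$. The point $x_t$ has a density, so $g_t:=Pq_t$ equals $\nabla F(x_t)/G$ almost surely.

Let $\bar F(w):=\mathbb E F(w+\frac r2U)$, with $U$ uniform on the unit ball. Then $\bar F(w_0)-\inf\bar F\le\Delta+Gr/2\le\frac32\Delta$. Integrating over $s_t$ and $U_t$ gives
$$\mathbb E[\bar F(w_t)-\bar F(w_{t-1})]=G\,\mathbb E\langle g_t,v_t\rangle. \tag{9}$$

Fix a block, and let sums run over its rounds. Projection is nonexpansive, so on every sample path and for all $\|u\|\le\tau$,
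$$\sum_t\langle y_t,v_t-u\rangle\le\frac{\tau^2}{2\gamma}+\frac\gamma2\sum_t\|y_t\|^2 .$$
Put $V:=4+m\sigma^2$, which bounds $\mathbb E\|y_t\|^2$. The expected right side is at most $\tau\sqrt{MV}$.

Choose $u$ of norm $\tau$ opposite to $\sum_ty_t$, and substitute $y_t=g_t+b_t+z_t$. We have $\mathbb E\langle z_t,v_t\rangle=0$ and $\mathbb E\|\sum_tz_t\|\le\sqrt{MV}$. Hence
$$\sum_t\mathbb E\langle g_t,v_t\rangle\le-\tau\,\mathbb E\Big\|\sum_tg_t\Big\|+2\tau\sum_t\mathbb E\|b_t\|+2\tau\sqrt{MV}.$$

Every $x_t$ in the block is within $M\tau+r/2=r$ of the block's starting point. The error of that point is thus at most $G\|\sum_tg_t\|/M$. Sum over the blocks, apply (9), and divide by $\tau T=r\Lambda/2$:
$$\frac{\mathbb E[\mathrm{err}(\hat w)]}G\le\frac{3D}\Lambda+2\beta+2\sqrt{\frac VM}\le\frac{3D+4}\Lambda+2\beta+12\bar\kappa\sqrt\Lambda .$$
With (8), this implies (7).

The last statement of the theorem follows from Theorem 1 and Section II-C, since $1/\bar\rho=O(\ln(1/\delta)/\epsilon^2)$. ∎

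## Appendix C: Proof of Theorem 5

The hard function has $\Lambda$ stages, each with a *password* $c_i$ and a *key* $d_i$. A stationary point must contain more than half of the keys. Clients of type A hold noisy samples of the passwords. Clients of type B are led to a key only when they query near its password. Many passwords must therefore pass through the broadcasts, and a fingerprinting argument shows that this violates privacy.

Notation introduced here is local to this appendix.

### 1) The instance

Set
$$\Lambda:=2\lceil(D/\kappa)^{2/3}\rceil,\quad \theta:=c_1\kappa\sqrt\Lambda,\quad c_1:=\tfrac1{2000},\quad p:=\lfloor m/4\rfloor,\quad q:=\lfloor m/(4\Lambda)\rfloor .$$
By (3), we have $\Lambda\le4(D/\kappa)^{2/3}$ and
$$\theta\ge c_1D^{1/3}\kappa^{2/3},\qquad \theta\sqrt\Lambda\le4c_1,\qquad \theta\Lambda\le D. \tag{10}$$
Moreover, $p\ge q$, and $q/\ln(Q+1)$ exceeds any prescribed constant once $C$ is large.

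Write $w=(\tau,y_0,y_1,x_1,\dots,x_\Lambda)$, with a clock $\tau\in\mathbb R$, registers $y_0,y_1\in\mathbb R^p$, and $x_i\in\mathbb R^q$. The remaining coordinates are unused, and $w_0=0$. Let $y_{[i]}:=y_{i\bmod2}$.

Independently for each $i$, draw $d_i$ uniformly from $\{\pm q^{-1/2}\}^q$, and let $c_i:=u_i/\sqrt p$ with $u_i$ uniform on $[-1,1]^p$. We use the following functions.

- $V(y):=\psi((\|y\|-1)_+)$. It is convex and vanishes on the unit ball.
- $g_c(y):=(1+\langle c,y\rangle)/\sqrt{1+\|y\|^2}$. It is bounded in absolute value by $\sqrt2$ when $\|c\|\le1$.
- $a$ is smooth and nonincreasing, equal to $1$ on $[0,\frac1{32}]$ and to $0$ on $[\frac1{16},\infty)$.
- $\omega(\tau):=\cos^2(\pi\tau/2)$ if $\mathrm{dist}(\tau,\Lambda\mathbb Z)\le1$, and $\omega(\tau):=0$ otherwise.
- $s(\tau):=\int_0^\tau(\omega-1/\Lambda)$. It is periodic, and $|s|\le1$.

Put $\omega_i:=\omega(\tau-i)$ and $a_i:=a(\|x_i-d_i\|)$. The $\omega_i$ sum to one. At most two are nonzero, and their indices have different parities. Define
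$$\begin{aligned}
M&:=V(y_0)+V(y_1)+\sum_i\big[V(x_i)-50\,(1+s(\tau-i))\,a_i\big],\\
A_i&:=-\omega_i\,g_{c_i}(y_{[i]}),\\
B_i&:=-\omega_i\,a(\|y_{[i]}-c_i\|)\,\big(2+g_{d_i}(x_i)\big),\\
H&:=M+\sum_i(A_i+B_i).
\end{aligned}$$

Each client independently has type A or type B, with equal probability. A type B client has loss $\theta M+2\theta\sum_iB_i$. A type A client $k$ holds independent signs $\zeta_{kil}\in\{\pm1\}$ with means $\theta u_{il}$, for $i\le\Lambda$ and $l\le p$. Its loss is
$$\theta M-2\sum_i\omega_i\,\frac{\theta+\langle\zeta_{ki},y_{[i]}\rangle/\sqrt p}{\sqrt{1+\|y_{[i]}\|^2}} .$$
The population objective is $\theta H$.

There is a universal $C_0\ge1$ such that all client losses are $C_0$-Lipschitz, and both they and $H$ have $C_0$-Lipschitz gradients. Indeed, each building block has a bounded Lipschitz gradient, and all factors that appear in products are bounded. The $x_i$ are disjoint blocks, at most two windows are active, and $\sum_i|s'(\tau-i)|\le2$ and $\sum_i|s''(\tau-i)|\le\pi$. The only derivative bound that grows with $\Lambda$ is $\|\nabla M\|=O(\sqrt\Lambda)$, and in the losses it is multiplied by $\theta\le1/\sqrt\Lambda$. Finally, $H(0)-\inf H\le104\Lambda$.

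**Lemma 8.** *Let $c_0:=1/4000$. If $\|\nabla H(w)\|<c_0$, then $\|x_i-d_i\|<1/16$ for more than $\Lambda/2$ indices $i$.*

*Proof.* Let $\|c\|\le1$. Direct differentiation gives
$$\langle\nabla g_c(y),c-y\rangle=\frac{\|y-c\|^2+\|c\|^2\|y\|^2-\langle c,y\rangle^2}{(1+\|y\|^2)^{3/2}}\ge\frac{\|y-c\|^2}{(1+\|y\|^2)^{3/2}} .$$
By convexity, $\langle\nabla V(y),y-c\rangle\ge V(y)\ge0$. If $\|y\|\ge2$, then $V(y)\ge\|y-c\|/6$. Treating $\|y\|\le2$ and $\|y\|\ge2$ separately, we get
$$\Big\langle\nabla(V-\lambda g_c)(y),\frac{y-c}{\|y-c\|}\Big\rangle\ge c_0\quad\text{if }\lambda\ge\tfrac1{10}\text{ and }\|y-c\|\ge\tfrac1{32}. \tag{11}$$

Suppose $\omega_i\ge1/10$. The term $B_i$ is nondecreasing as $y_{[i]}$ moves away from $c_i$. So (11) forces $\|y_{[i]}-c_i\|<1/32$, and hence $B_i=-\omega_i(2+g_{d_i}(x_i))$. Similarly, the term of $M$ containing $a_i$ is nondecreasing as $x_i$ moves away from $d_i$. So (11) forces $\|x_i-d_i\|<1/32$, which gives $a_i=1$. It follows that $\sum_i\omega_ia_i\ge9/10$.

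Now consider the clock. We have
$$\partial_\tau M=-50\Big(\sum_i\omega_ia_i-\frac1\Lambda\sum_ia_i\Big),\qquad \Big|\partial_\tau\sum_i(A_i+B_i)\Big|\le\pi(2+2\sqrt2)<16 .$$
If $\sum_ia_i\le\Lambda/2$, then $|\partial_\tau H|\ge4$, a contradiction. Hence more than half of the $a_i$ are positive. ∎

Run the protocol on this random instance. We claim that
$$\Pr\big(\|\nabla H(\hat w)\|\ge c_0\big)\ge1/2. \tag{12}$$
The next two steps assume that (12) fails and derive a contradiction.

### 2) Many passwords are found

Say that a point *touches* $d_i$ if $\|x_i-d_i\|<1/16$. Say that a query *hits* $c_i$ if it is made by a type B client and $\|y_{[i]}-c_i\|<1/16$. Let $E_i$ be the event that some query hits $c_i$. Order the queries by round, then by client, then by local time.

A point that touches $d_i$ satisfies $\langle x_i/\|x_i\|,d_i\rangle\ge1/2$. By Hoeffding's inequality, a point independent of $d_i$ does so with probability at most $e^{-q/8}$.

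Delete $B_i$ and the term containing $a_i$ from all losses, and rerun the protocol with the same coins. This run is independent of $d_i$. It agrees with the true run until a query touches $d_i$ or hits $c_i$. Therefore, for large $C$,
$$\Pr(\hat w\text{ touches }d_i)\le\Pr(E_i)+(Q+1)e^{-q/8}\le\Pr(E_i)+\tfrac18 .$$
If (12) fails, Lemma 8 shows that the left sides sum to at least $\Lambda/4$. Hence
$$\sum_i\Pr(E_i)\ge\Lambda/8. \tag{13}$$

### 3) Finding them violates privacy

*A test vector.* Fix $i$. Let $y^1,y^2,\dots$ list the $y_{[i]}$-components of all type B queries, in order. There are at most $Q$ of them. Define $h=1$ on $[0,\frac1{16}]$ and $h=0$ on $[\frac18,\infty)$, and in between let
$$h(x):=\frac{(Q+1)^{2-16x}-1}Q .$$
Thus $|h'|\le16\ln(Q+1)\,(h+1/Q)$ almost everywhere. Put
$$h_n:=h(\|y^n-c_i\|),\qquad \pi_n:=h_n\prod_{n'<n}(1-h_{n'}),$$
$$\Omega_i:=\sum_n\pi_n,\qquad v_i:=\sum_n\pi_n(y^n-c_i).$$
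Then $\Omega_i\le1$, with equality on $E_i$, and $\|v_i\|\le\Omega_i/8$.

For each $n$, we have $\sum_{n''}|\partial\pi_{n''}/\partial h_n|\le2\prod_{n'<n}(1-h_{n'})$. With the list held fixed, it follows that
$$\sum_n\|\nabla_{c_i}\pi_n\|\le32\ln(Q+1)\,(\Omega_i+1)\le64\ln(Q+1). \tag{14}$$

The vector $v_i$ has two further properties.

- **(P1)** It is a function of the transcript, the client types, the passwords and the keys. These suffice to replay every type B client.
- **(P2)** Both $v_i$ and $\Omega_i$ are unchanged if the list is taken from the run with $B_i$ deleted. The two lists agree up to and including the first hit, and all later weights $\pi_n$ vanish. In that run, the list depends on $c_i$ only through the signs $\zeta$.

Define the likelihood scores $\chi_{kil}:=\theta\zeta_{kil}/(1+\theta u_{il}\zeta_{kil})$. Given the $u_i$, they are independent, centered, and bounded by $2\theta$. For a type A client, let
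$$Z_k:=\sqrt p\sum_{i,l}(1-u_{il}^2)\,\chi_{kil}\,v_{il}.$$
For a type B client, let $Z_k:=0$.

*Lower bound on the statistic.* Use the list from (P2). Fix $i$ and $l$. Condition on the types, keys and protocol coins, on the other password coordinates, and on all signs except $(\zeta_{kil})_k$. The function $(1-u_{il}^2)\,\mathbb E[v_{il}\mid u_{il}]$ is Lipschitz in $u_{il}$ and vanishes at $\pm1$. Its derivative thus integrates to zero, which gives
$$\mathbb E\Big[\sqrt p\,(1-u_{il}^2)\,v_{il}\sum_{k\text{ of type A}}\chi_{kil}\Big]=\mathbb E\Big[2p\,c_{il}v_{il}-(1-u_{il}^2)\frac{\partial v_{il}}{\partial c_{il}}\Big].$$
The derivative on the right is taken with the list fixed:
$$\frac{\partial v_{il}}{\partial c_{il}}=-\Omega_i+\sum_n\frac{\partial\pi_n}{\partial c_{il}}\,(y^n-c_i)_l .$$

Sum over $l$. We have $\sum_l(1-u_{il}^2)=p(1-\|c_i\|^2)$ and $|\langle c_i,v_i\rangle|\le\Omega_i/8$. Also, $\nabla_{c_i}\pi_n=0$ when $\|y^n-c_i\|>1/8$. By (14), stage $i$ therefore contributes to $\sum_k\mathbb EZ_k$ at least
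$$p\,\mathbb E\big[\Omega_i(\tfrac34-\|c_i\|^2)\big]-8\ln(Q+1)\ \ge\ \frac p4\Pr(E_i)-\frac p2e^{-p/18}-8\ln(Q+1).$$
Here we used Hoeffding's bound $\Pr(\|c_i\|^2>1/2)\le e^{-p/18}$. By (13), for large $C$,
$$\sum_k\mathbb EZ_k\ge p\Lambda/64. \tag{15}$$

*Upper bound on the statistic.* Fix a type A client $k$. Run the protocol with its signs replaced by an independent copy. Let $Z_k'$ be computed from the new transcript and the original signs. By (P1), the $v_i$ are now independent of those signs, given the passwords, keys and types. Hence
$$\mathbb EZ_k'=0,\qquad \mathbb E|Z_k'|^2\le4\theta^2p\Lambda .$$
Both $Z_k$ and $Z_k'$ are bounded in absolute value by $2\theta p\Lambda$.

Given the hidden parameters and the two adjacent inputs, $Z_k$ and $Z_k'$ are the same function of the respective transcripts. Applying $(\epsilon,\delta)$-DP to its positive and negative parts gives
$$\mathbb EZ_k\le(e^\epsilon-1)\,\mathbb E|Z_k'|+4\delta\theta p\Lambda .$$
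Under $\epsilon^2$-zCDP, Cauchy–Schwarz gives $\mathbb EZ_k\le(e^{2\epsilon^2}-1)^{1/2}(\mathbb E|Z_k'|^2)^{1/2}$ instead. In either case, using $\epsilon\le1$ and $\delta\le1/K$,
$$\sum_k\mathbb EZ_k\le6K\epsilon\theta\sqrt{p\Lambda}+4\theta p\Lambda .$$
Now $K\epsilon\theta=c_1\sqrt{m\Lambda}$, $m\le5p$ and $\theta\le4c_1$. The right side is thus at most $30c_1p\Lambda<p\Lambda/64$. This contradicts (15) and proves (12).

### 4) Rescaling

Let $R_0:=G/L$ in the smooth case and $R_0:=r$ in the nonsmooth case, so that $\Delta=GR_0D$ in both. Put $R:=2C_0R_0/c_0$ and $C_1:=208C_0/c_0$. Replace each loss $\ell$ by
$$w\mapsto(GR/C_1)\,\ell(w/R).$$
The new losses are $G$-Lipschitz and have $(G/R_0)$-Lipschitz gradients. By (10), the initial gap is at most $104GR\theta\Lambda/C_1\le\Delta$. The instance is therefore admissible. Rescaling does not affect the argument above, so (12) holds with $\hat w/R$ in place of $\hat w$.

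On the event in (12), $\nabla H$ varies by at most $c_0/2$ on the ball of radius $R_0/R$ around $\hat w/R$. Every convex combination of its values on that ball has norm at least $c_0/2$. So in both cases $\mathrm{err}(\hat w)\ge G\theta c_0/(2C_1)$. By averaging and (10), some fixed choice of passwords and keys has
$$\mathbb E[\mathrm{err}(\hat w)]\ge\frac{c_0c_1}{4C_1}\,GD^{1/3}\kappa^{2/3}.$$

### 5) The statistical term

Use a single coordinate $y$. Take $\theta=1/(4\sqrt K)$, $c\in\{\pm1\}$, and losses
$$\theta V(y)-\frac{\theta+\zeta y}{\sqrt{1+y^2}},$$
where $\zeta\in\{\pm1\}$ has mean $\theta c$. The population objective is $\theta(V-g_c)$. By (11), its derivative has size at least $\theta c_0$ unless $|y-c|<1/32$.

The two laws of the $K$ signs have relative entropy at most $3K\theta^2=3/16$. By Pinsker's inequality, their total variation distance is below $1/3$. For one value of $c$, the output therefore misses that interval with probability at least $1/3$. The rescaling of Step 4 gives $\mathbb E[\mathrm{err}(\hat w)]=\Omega(G/\sqrt K)$.

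Taking the harder of the two instances proves the theorem. ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut, "Compression with exact error distribution for federated learning," *AISTATS*, 2024.

[3] C. W. Ling and C. T. Li, "Rejection-sampled universal quantization for smaller quantization errors," *IEEE Trans. Inf. Theory*, 2025.

[4] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[5] C. W. Ling et al., "Communication-efficient and privacy-adaptable mechanism for federated learning," arXiv:2501.12046, 2025.

[6] C. H. M. Shiu and C. W. Ling, "Communication-efficient and privacy-adaptable mechanism – a federated learning scheme with convergence analysis," arXiv:2601.10701, 2026.

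[7] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," *ICML*, 2023.

[8] H. Tran and A. Cutkosky, "Momentum aggregation for private non-convex ERM," *NeurIPS*, 2022.

[9] A. Lowy, J. Ullman, and S. J. Wright, "How to make the gradients small privately: Improved rates for differentially private non-convex optimization," *ICML*, 2024.

[10] D. Xu, Y. Tao, M. Ding, C. Fan, and D. Wang, "Finding differentially private second order stationary points in stochastic minimax optimization," arXiv:2602.01339, 2026.

[11] Q. Zhang, H. Tran, and A. Cutkosky, "Private zeroth-order nonsmooth nonconvex optimization," *ICLR*, 2024.

[12] G. Kornowski, D. Liu, and K. Talwar, "Improved sample complexity for private nonsmooth nonconvex optimization," arXiv:2410.05880, 2024.

[13] M. Menart and A. Nikolov, "On the gradient complexity of private optimization with private oracles," arXiv:2511.13999, 2025.

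[14] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[15] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," *STOC*, 2016.

[16] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[17] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "The reusable holdout: Preserving validity in adaptive data analysis," *Science*, 2015.

[18] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[19] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," *ICML*, 2023.

[20] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *STOC*, 2014.

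[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *FOCS*, 2015.

[22] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[23] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[24] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.
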